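\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Pr}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bph}{\bm{\Phi}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A One-Dimensional Convergence Proof for Encrypted Zero-Order Federated Learning over Wireless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Homomorphic encryption (HE) lets the server in federated learning (FL) add the devices' updates without reading them. Ayli, Harris, Fahs, and Assaad combined multi-key HE with zero-order FL over a fading channel. Their main theorem states that the expected squared gradient norm reaches $R/\sqrt K+\rho$ within $K$ rounds, where $R$ is explicit and $\rho$ is the noise floor due to encryption. Their proof treats the update as a biased stochastic gradient and imports the bias estimate from earlier work. We give a short, self-contained proof that needs no estimate of the bias vector. The two query points and the next model lie on one line, and a single smoothness inequality, evaluated at these three points, gives the progress of a round. We recover the stated constants for every $K$ and all initial step sizes, and we reduce the bias term of $R$ by a factor of the model dimension. The accompanying probability bound, in its valid range, and the asymptotic convergence theorem follow from the same inequality.
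\end{abstract}

\section{Introduction}

In federated learning (FL)~\cite{fedavg}, devices fit a common model while their data stay local. Over a wireless network, the uplink is usually the bottleneck. Zero-order (ZO) methods relieve it: each device reports only the difference of two loss values, and the channel adds these reports over the air~\cite{ezofl}.

Homomorphic encryption (HE) can hide the individual reports. Ayli et al.~\cite{ayli} designed a protocol, EEZOFL, that runs the multi-key scheme xMK-CKKS~\cite{mkckks} over a fading channel without channel estimation. Their main theorem~\cite[Theorem~2]{ayli} gives the rate $O(1/\sqrt K)$ for nonconvex losses, up to a noise floor. The proof expands each local loss to second order, writes the mean update as a multiple of the gradient plus a bias vector, and bounds the norm of that vector. It then expands the global loss and separates the bias from the gradient by Young's inequality.

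This paper asks whether the bias computation is needed at all. It is not. Once the search direction is fixed, a round takes place on a line, and the decrypted scalar is an \emph{unbiased} estimate of a finite difference of the global loss on that line. Everything can therefore be done with scalars.

Our contributions are the following:
\begin{itemize}
\item We derive the progress of one round from one inequality in one real variable (Lemma~\ref{lem:round}).
\item We deduce the main theorem of~\cite{ayli} with its constants (Theorem~\ref{thm:rate}), and also its asymptotic companion (Theorem~\ref{thm:limit}). The bias term improves by a factor of the dimension $d$ at no extra cost.
\item We obtain the noise constant of~\cite{ayli} from the variance of a single sum, in place of seven separate moment computations (Proposition~\ref{prop:noise}).
\end{itemize}
We invoke no result of~\cite{ayli} or~\cite{ezofl}. One hypothesis needs correction. The probability bound in~\cite{ayli} is printed for accuracy $\epsilon>\rho$ and any failure probability $\beta$, but its derivation requires $\epsilon\beta>\rho$. We prove it under the latter condition, and Appendix~\ref{app:range} shows that the printed version is false.

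Section~II discusses earlier proofs, and Section~III fixes the model. Section~IV contains the convergence analysis, and Section~V concludes.

\section{Related Work}

The closest work is~\cite{ayli}, which takes its bias estimate from the analysis of the unencrypted method by Assaad et al.~\cite[Appendix~A-A]{ezofl}. Both proofs follow the pattern for stochastic gradient descent with bias, which Ajalloeian and Stich~\cite{as} treat in general. Summing a one-step inequality and then applying Markov's inequality is standard; see Ghadimi and Lan~\cite{gl}. We keep these two steps.

Reasoning along the sampled direction is also an established idea. Bergou et al.~\cite{stp} use it for a method that compares three function values. Rando et al.~\cite{rando} use smoothness to compare finite differences with directional derivatives. Nearest to our Lemma~\ref{lem:round} is a pathwise inequality of Ye~\cite[Lemma~1]{ye}, which involves the squared directional derivative and a scalar finite-difference error. Our contribution is to apply this viewpoint after the data, the fading, and the encryption noise have been averaged out. Table~\ref{tab:comparison} compares the one-step estimates.

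Our proof of Theorem~\ref{thm:limit} is a mean-square version of a classical argument on slowly varying sequences; see Alber et al.~\cite{alber}, Bertsekas and Tsitsiklis~\cite{bt}, and Orabona~\cite{orabona}.

\begin{table}[!ht]
\centering
\caption{Ingredients of the one-step estimates.}
\label{tab:comparison}
\footnotesize
\begin{tabular}{@{}lcccc@{}}
\toprule
& \cite{ayli,ezofl} & \cite{as} & \cite{ye} & \textbf{Here}\\
\midrule
Bias vector bound & Derived & Assumed & None & None\\
Smooth losses used & Local & Global & Sample & Global\\
Cap on step size & No & Yes & Yes & No\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Why Existing Shortcuts Do Not Give the Theorem}

Gaussian smoothing~\cite{ns,gl} makes the update an unbiased gradient of a surrogate loss. That identity depends on the law of the direction, which here is an arbitrary bounded isotropic law. The descent lemma of~\cite{as} takes a bias bound as input, so it leaves that computation to be done. The lemma of~\cite{ye} is stated for strongly convex objectives and differentiates each sample loss, while the sample losses here are only Lipschitz. Both lemmas also restrict the step size.

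\section{System Model}

The model is that of~\cite{ayli}. Devices are numbered $i=1,\ldots,N$, and rounds are numbered $k\ge0$.

\subsection{Wireless Zero-Order Learning}

The global loss on $\mathbb R^d$ is $F=\sum_iF_i$, where $F_i(\bth)=\E[f_i(\bth,\xi_i)]$ and $\xi_i$ is a sample from the data of device~$i$. The initial model $\bth_0$ is fixed. In round~$k$, the devices share a random direction $\bph_k$, draw samples $\xi_{i,k}$, and compute
\[
\Delta f_{i,k}=f_i(\bth_k+\gamma_k\bph_k,\xi_{i,k})-f_i(\bth_k-\gamma_k\bph_k,\xi_{i,k}).
\]
The real channel gains $h_{i,k}$ are independent, with $\E[h_{i,k}]=\mu_i\ne0$ and $\E[h_{i,k}^2]=\Omega_i$. The noise constant of~\cite{ayli} is defined for Gaussian gains. We allow any laws that have finite fourth moments and do not depend on $k$.

\subsection{Encrypted Aggregation}

Polynomials are multiplied modulo $X^n+1$, and $a$ is a public polynomial. Device~$i$ draws a secret key $s_i$ and a key error $e_i$ once. In each round, whose index we omit for now, it draws fresh polynomials $v_i,e_{0,i},e_{1,i},e_i^*$. Its message is the constant polynomial $m_i=\Lambda\Delta f_i/\mu_i$, where $\Lambda>0$ is a scaling factor.

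The server receives four superpositions, weighted by the same gains $h_i$ and corrupted by noises $w_b,w_0,w_1,w_D$. In order, they carry
\begin{itemize}
\item the public keys $-s_ia+e_i$, received as $\tilde b$;
\item the components $v_i\tilde b+m_i+e_{0,i}$, received as $\tilde c_0$;
\item the components $v_ia+e_{1,i}$, received as $\tilde c_1$;
\item the decryption shares $s_i\tilde c_1+e_i^*$.
\end{itemize}
Adding the last superposition to $\tilde c_0$ cancels $a$ and leaves $\sum_ih_im_i+VP+SQ+Z$, where
\begin{gather*}
V=\textstyle\sum_ih_iv_i,\qquad P=\sum_ih_ie_i+w_b,\\
S=\textstyle\sum_ih_is_i,\qquad Q=\sum_ih_ie_{1,i}+w_1,\\
Z=\textstyle\sum_ih_i(e_{0,i}+e_i^*)+w_0+w_D.
\end{gather*}
Let $\varepsilon_k$ be the constant coefficient of $(VP+SQ+Z)/\Lambda$ in round~$k$. The decoded scalar and the model update are
\begin{gather}
M_k=Y_k+\varepsilon_k,\qquad Y_k:=\sum_i\frac{h_{i,k}}{\mu_i}\Delta f_{i,k},\label{eq:M}\\
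\bth_{k+1}=\bth_k-\eta_kM_k\bph_k,\label{eq:update}
\end{gather}
with deterministic step sizes $\eta_k,\gamma_k>0$.

The theorems of~\cite{ayli} concern this recursion~\cite[Eqs.~(16)--(18)]{ayli}, and so do ours. As there, the recursion has an exact downlink and omits errors from rounding and from reduction modulo the ciphertext modulus.

\subsection{Assumptions}

\noindent\textbf{Assumption~1.} (Losses): The gradient $\nabla F$ and every $f_i(\cdot,\xi_i)$ are $L$-Lipschitz, $\|\nabla^2F_i\|_2\le b$, and $F$ has a minimizer $\bth^*$.

\smallskip
\noindent\textbf{Assumption~2.} (Directions): $\E[\bph_k\bph_k^\top]=b_1I$ with $b_1>0$, and $\|\bph_k\|\le b_2$.

\smallskip
\noindent\textbf{Assumption~3.} (Randomness): All directions, samples, gains, and drawn polynomials, including the channel noises, are mutually independent. Each of these polynomials has independent centered coefficients. Their variance is $1$ for $s_i$, $2/3$ for $v_i$, $\sigma_e^2$ for $e_i,e_{0,i},e_{1,i}$, $\sigma_\phi^2$ for $e_i^*$, and $\sigma_w^2$ for the channel noises.

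\smallskip
Assumptions~1 and~2 restate the conditions that~\cite{ayli} adopts from~\cite{ezofl}. Assumption~3 collects the independence conditions of~\cite{ayli} and the variances used in its Appendix~B.

\section{Convergence Analysis}

By Assumption~1, $\|\nabla F\|\le NL$, and $\nabla F$ is Lipschitz with constant $\ell:=\min\{L,Nb\}$. Integrating $\nabla F$ along a segment gives the usual smoothness inequality
\begin{equation}\label{eq:smooth}
|F(\bth+\bm x)-F(\bth)-\langle\nabla F(\bth),\bm x\rangle|\le\tfrac{\ell}{2}\|\bm x\|^2.
\end{equation}
Taking the trace in Assumption~2 gives $db_1\le b_2^2$.

\subsection{Preliminary Results}

Encryption enters the analysis only through the following fact. Let $\calG_k$ be the $\sigma$-field generated by the keys and key errors, all earlier rounds, and $\bph_k,\xi_{\cdot,k},h_{\cdot,k},w_{b,k}$.

\begin{proposition}[Decoded noise]\label{prop:noise}
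Under Assumption~3, $\E[\varepsilon_k\mid\calG_k]=0$ and $\E[\varepsilon_k^2]=\bar\sigma_\varepsilon^2$, where $H:=\sum_ih_{i,k}^2$ and
\begin{equation}\label{eq:sigma}
\Lambda^2\bar\sigma_\varepsilon^2:=\E\big[\tfrac53nH(\sigma_e^2H+\sigma_w^2)+(\sigma_e^2+\sigma_\phi^2)H+2\sigma_w^2\big].
\end{equation}
\end{proposition}
\begin{proof}
The computation is in Appendix~\ref{app:noise}.
\end{proof}

Here $\E[H]=\sum_i\Omega_i$, and for Gaussian gains $\E[H^2]=(\sum_i\Omega_i)^2+2\sum_i(\Omega_i^2-\mu_i^4)$. Thus $\bar\sigma_\varepsilon^2$ is exactly the constant $B_\varepsilon^2/(n\Lambda^2)$ of~\cite{ayli}. We also keep the other constants of~\cite{ayli}, writing $C_\gamma,C_\varepsilon$ for its $\tilde C'_\gamma,\tilde C'_\varepsilon$:
\begin{gather*}
c_1=2b_1,\qquad c_3=\frac{bb_2^3N}{2b_1},\qquad C_\varepsilon=b_2^2\bar\sigma_\varepsilon^2,\\
C_\gamma=4L^2b_2^4A,\qquad A=\sum_i\frac{\Omega_i}{\mu_i^2}+N(N-1)\ge N^2.
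\end{gather*}

The numbers $\E[h_{i,k}h_{j,k}]/(\mu_i\mu_j)$ are positive and sum to $A$. The differences $\Delta f_{i,k}$ are independent of the current gains and are at most $2Lb_2\gamma_k$ in absolute value. Also, $\E[Y_k\varepsilon_k]=0$ by Proposition~\ref{prop:noise}. Hence
\begin{equation}\label{eq:second}
b_2^2\,\E[Y_k^2]\le C_\gamma\gamma_k^2,\qquad
b_2^2\,\E[M_k^2]\le C_\gamma\gamma_k^2+C_\varepsilon.
\end{equation}
Since $F$ is Lipschitz, all expectations below are finite.

\begin{lemma}[One round]\label{lem:round}
Under Assumptions~1--3, for any step sizes,
\[
b_1\eta_k\gamma_k\,\E[\|\nabla F(\bth_k)\|^2]\le\E[F(\bth_k)-F(\bth_{k+1})]+r_k,
\]
where $r_k:=\frac14\ell^2b_2^4\eta_k\gamma_k^3+\frac L2\eta_k^2(C_\gamma\gamma_k^2+C_\varepsilon)$.
\end{lemma}

\begin{proof}
Omit the index $k$, and set
\[
u=\langle\nabla F(\bth),\bph\rangle,\qquad D=F(\bth+\gamma\bph)-F(\bth-\gamma\bph).
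\]
By Eq.~\eqref{eq:smooth}, for all real $t$,
\begin{equation}\label{eq:line}
|F(\bth+t\bph)-F(\bth)-tu|\le\tfrac12\ell b_2^2t^2.
\end{equation}
The query points $t=\pm\gamma$ give $|D-2\gamma u|\le\ell b_2^2\gamma^2$. Square this, discard $D^2$, and multiply by $\eta/(4\gamma)$:
\begin{equation}\label{eq:query}
\eta\gamma u^2\le\eta uD+\tfrac14\ell^2b_2^4\eta\gamma^3.
\end{equation}
The next model, $t=-\eta M$, gives
\begin{equation}\label{eq:next}
\eta uM\le F(\bth_k)-F(\bth_{k+1})+\tfrac L2\eta^2b_2^2M^2.
\end{equation}
Given $(\bth,\bph)$, each $h_i/\mu_i$ has mean $1$ and is independent of the samples, and $\varepsilon$ has mean $0$. Therefore $\E[M\mid\bth,\bph]=D$, and so $\E[uM]=\E[uD]$. Add Eqs.~\eqref{eq:query} and~\eqref{eq:next} and take expectations, so that these two terms cancel. The claim follows from $\E[u^2]=b_1\E[\|\nabla F(\bth)\|^2]$ and Eq.~\eqref{eq:second}.
\end{proof}

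\subsection{Asymptotic Convergence and Rate}

We now state the two theorems of~\cite{ayli}, with their original numbering. The second is the main one, and it does not depend on the first.

\begin{theorem}\label{thm:limit}
Let Assumptions~1--3 hold. Suppose that $\sum_k\eta_k\gamma_k=\infty$ and that $\sum_k\eta_k\gamma_k^3$, $\sum_k\eta_k^2\gamma_k^2$, and $\sum_k\eta_k^2$ are finite. Then $\E[\|\nabla F(\bth_k)\|^2]\to0$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:limit} deduces this from Lemma~\ref{lem:round}.
\end{proof}

\begin{theorem}\label{thm:rate}
Let Assumptions~1--3 hold. Fix $K\ge1$ and $\eta_0,\gamma_0>0$, and use the step sizes $\eta=\eta_0K^{-1/4}$ and $\gamma=\gamma_0K^{-1/4}$ in every round. Put $\hat\Delta=F(\bth_0)-F(\bth^*)$ and
\[
R=\frac{2\hat\Delta}{c_1\eta_0\gamma_0}+c_3^2\gamma_0^2+\frac{C_\gamma L\eta_0\gamma_0}{c_1},\qquad
\rho=\frac{C_\varepsilon L\eta_0}{c_1\gamma_0}.
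\]
Then
\begin{equation}\label{eq:rate}
\min_{1\le k\le K}\E[\|\nabla F(\bth_k)\|^2]\le\frac R{\sqrt K}+\rho.
\end{equation}
If $0<\beta<1$, $\epsilon\beta>\rho$, and $K\ge R^2/(\epsilon\beta-\rho)^2$, then
\begin{equation}\label{eq:prob}
\Prob\Big(\min_{1\le k\le K}\|\nabla F(\bth_k)\|^2<\epsilon\Big)\ge1-\beta.
\end{equation}
Both conclusions remain true if $c_3^2$ is replaced by $c_3^2/d$ in $R$.
\end{theorem}

\begin{proof}
Let $\alpha=b_1\eta\gamma$. The third term of $R/\sqrt K$ equals $2L\alpha\cdot L^2A(b_2^2/b_1)^2$. If $2L\alpha>1$, this exceeds $N^2L^2\ge\|\nabla F\|^2$, and Eq.~\eqref{eq:rate} is immediate.

If $2L\alpha\le1$, then Eq.~\eqref{eq:smooth} with $\bm x=-\nabla F(\bth_K)/L$ gives
\[
\alpha\|\nabla F(\bth_K)\|^2\le\tfrac1{2L}\|\nabla F(\bth_K)\|^2\le F(\bth_K)-F(\bth^*).
\]
Take expectations, add Lemma~\ref{lem:round} for $k=0,\ldots,K-1$, and divide by $K\alpha$. All $r_k$ are equal, so
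\begin{align*}
&\frac1K\sum_{k=0}^K\E[\|\nabla F(\bth_k)\|^2]\le\frac{\hat\Delta}{K\alpha}+\frac{r_0}{\alpha}\\
&\quad=\frac1{\sqrt K}\bigg(\frac{2\hat\Delta}{c_1\eta_0\gamma_0}+\frac{\ell^2b_2^4}{4b_1}\gamma_0^2+\frac{C_\gamma L\eta_0\gamma_0}{c_1}\bigg)+\rho.
\end{align*}
The left side is at least the minimum in Eq.~\eqref{eq:rate}. Moreover, $\ell\le Nb$ gives $\ell^2b_2^4/(4b_1)\le c_3^2b_1/b_2^2\le c_3^2/d$. This proves Eq.~\eqref{eq:rate} for both values of $R$.

Under the conditions for Eq.~\eqref{eq:prob}, it follows that $\min_{1\le k\le K}\|\nabla F(\bth_k)\|^2$ has mean at most $R/\sqrt K+\rho\le\epsilon\beta$. Markov's inequality finishes the proof.
\end{proof}

The factor $d$ is gained because the direction is averaged only at the end. Bounding the norm of a bias vector costs a factor $\|\bph\|^2\le b_2^2$ where our argument costs $b_1$. For Rademacher directions, the bias term drops from $N^2b^2d^3\gamma_0^2/4$ to $N^2b^2d^2\gamma_0^2/4$. A quadratic dependence is already known for Gaussian directions without fading or encryption; see, e.g.,~\cite[Appendix~E]{elbakkali}. The local Hessians serve only to express the result through $c_3$, since Lemma~\ref{lem:round} holds without them if $\ell=L$.

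The proof also settles two details of the argument in~\cite{ayli}. First, Appendix~D there sums $K+1$ rounds but counts $K$ error terms. Our case distinction is needed only to obtain the stated range $1\le k\le K$ with the stated constants. For the range $0\le k<K$, summing Lemma~\ref{lem:round} suffices. Second, \cite{ayli} bounds the noise variance conditionally on the history, which depends on the reused key errors. We need only the unconditional variance, so this dependence plays no role.

\section{Conclusion}

The convergence rate of EEZOFL follows from the smoothness of the global loss along one line and from two moments of the decrypted scalar. Evaluating Eq.~\eqref{eq:line} at the two query points and at the next model replaces the bias analysis and gives a smaller constant. Lemma~\ref{lem:round} applies unchanged to any aggregation scheme whose output has the global finite difference as its conditional mean and obeys the second bound in Eq.~\eqref{eq:second}.

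It remains to extend the analysis to the rounding and modular reduction of an implementation, which lie outside the recursion studied in~\cite{ayli} and here.

\appendices

\section{Proof of Proposition~\ref{prop:noise}}
\label{app:noise}

Condition on the gains of round~$k$ alone. The coefficients of $V,P,S,Q,Z$ are then independent and centered. Their variances are $\frac23H$ for $V$, $H$ for $S$, $\sigma_e^2H+\sigma_w^2$ for $P$ and $Q$, and $(\sigma_e^2+\sigma_\phi^2)H+2\sigma_w^2$ for $Z$. With subscripts denoting coefficients, the relation $X^n=-1$ gives
\[
\Lambda\varepsilon_k=Z_0+V_0P_0+S_0Q_0-\sum_{j=1}^{n-1}(V_jP_{n-j}+S_jQ_{n-j}).
\]
No coefficient occurs twice, so the variances of the terms add. Their sum is the expression in brackets in Eq.~\eqref{eq:sigma}, and averaging over the gains gives $\E[\varepsilon_k^2]=\bar\sigma_\varepsilon^2$.

Given $\calG_k$, the polynomials $P,S$ are fixed and $V,Q,Z$ are centered. Hence $\E[\varepsilon_k\mid\calG_k]=0$.\hfill$\square$

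\section{Proof of Theorem~\ref{thm:limit}}
\label{app:limit}

Let $\nu_k=(\E[\|\nabla F(\bth_k)\|^2])^{1/2}$. Since $\sum_kr_k<\infty$ and $F$ is bounded below, Lemma~\ref{lem:round} gives $\sum_k\eta_k\gamma_k\nu_k^2<\infty$. Fix $\delta>0$. Because $\sum_k\eta_k\gamma_k=\infty$, for each $k$ there is a first index $m\ge k$ with $\nu_m\le\delta$. This index is deterministic, and
\[
\bth_k-\bth_m=\sum_{j=k}^{m-1}\eta_jY_j\bph_j+\sum_{j=k}^{m-1}\eta_j\varepsilon_j\bph_j.
\]
We bound the first sum in mean square by the triangle inequality and Eq.~\eqref{eq:second}. The terms of the second sum are orthogonal by Proposition~\ref{prop:noise}. Since $\nabla F$ is $L$-Lipschitz,
\[
\nu_k\le\delta+L\sqrt{C_\gamma}\sum_{j=k}^{m-1}\eta_j\gamma_j+L\Big(C_\varepsilon\sum_{j\ge k}\eta_j^2\Big)^{1/2}.
\]
For $k\le j<m$ we have $\nu_j>\delta$, so the middle sum is at most $\delta^{-2}\sum_{j\ge k}\eta_j\gamma_j\nu_j^2$. Both sums therefore tend to zero as $k\to\infty$. Thus $\limsup_k\nu_k\le\delta$ for every $\delta>0$.\hfill$\square$

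\section{The Range of the Probability Bound}
\label{app:range}

In~\cite{ayli}, Eq.~\eqref{eq:prob} is asserted whenever $\epsilon>\rho$, $0<\beta<1$, and $K=R^2/(\epsilon\beta-\rho)^2$. This value of $K$ is undefined for $\epsilon\beta=\rho$. We show that the assertion can fail for $\epsilon\beta<\rho$.

Take $d=N=1$, $f_1(\theta,\xi)=\sin\theta$, $\theta_0=0$, and uniform directions in $\{-1,1\}$, with $L=b_1=b_2=\eta_0=\gamma_0=1$. Let the gains and the channel noises be Gaussian, with $\sigma_w>0$. Set $\epsilon=1/2$, and choose $\Lambda$ so large that $0<\rho<\epsilon$. Through $w_D$, each update contains a fresh nondegenerate Gaussian term. Hence, for every $K$,
\[
p_K:=\Prob\big(\cos^2\theta_k\ge\tfrac12\text{ for all }1\le k\le K\big)>0.
\]
Every $b\ge1$ satisfies Assumption~1. Neither $p_K$ nor $\rho$ depends on $b$, while $R=R(b)$ increases continuously to infinity.

Choose $K$ with $R(1)\le\rho\sqrt K/2$, and then choose $0<\beta<\min\{p_K,\rho\}$. Since $\rho-\epsilon\beta>\rho/2$, some $b\ge1$ satisfies $R(b)=\sqrt K(\rho-\epsilon\beta)$. For this $b$ we have $K=R^2/(\epsilon\beta-\rho)^2$, yet the probability in Eq.~\eqref{eq:prob} equals $1-p_K<1-\beta$.

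\end{document}
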